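\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}

\title{Fair distribution of bundles, two people at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sober\'on proved with equivariant topology that $n$ divisible bundles containing $m$ kinds of goods can be shared among $r$ people so that every kind is divided equally, at most $(r-1)m$ bundles are broken, and everyone gets at least roughly $n/r-mr/2$ full bundles. We give a short elementary proof, which uses a dimension count and the fact that the graph of a polytope is connected. It also guarantees $\lfloor n/r\rfloor-2m$ full bundles per person. Separately, using Dold's theorem, we obtain the bound $\lfloor (n-(r-1)m)/r\rfloor$ that Sober\'on conjectured.
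\end{abstract}

\maketitle

\section{Introduction}

The tools needed for a fair division problem depend on whether the goods come in a fixed order. Alon's necklace-splitting theorem \cite{Alo87} divides $m$ continuous measures on an interval equally among $r$ people with $(r-1)m$ cuts, and its standard proof is topological. For an unordered set of divisible items, Goldberg, Hollender, Igarashi, Manurangsi, and Suksompong \cite{GHIMS20} reach the same number of cuts by linear algebra.

One may also ask that the participants get about the same number of objects. Topological methods have been used to impose such conditions on necklaces \cite{JPZ21} and on indivisible items \cite{CRDS26}. Sober\'on used them to balance the number of uncut items in the unordered problem. We keep his terminology, in which the people are children and the bundles are cookies.

\begin{theorem}[{Sober\'on \cite[Theorem 1.1]{Sob25}}]\label{thm:main}
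Fix positive integers $r,n,m$, and consider $n$ cookies topped with arbitrary amounts of $m$ kinds of frosting. The cookies can be shared among $r$ children, with at most $(r-1)m$ of them cut, in such a way that every kind of frosting is divided equally and every child gets at least
\[
\left\lfloor \frac{n-\lceil m(r-1)/2\rceil}{r}\right\rfloor-\left\lfloor\frac{m(r-1)}{2}\right\rfloor
\]
full cookies.
\end{theorem}

The proof in \cite{Sob25} is the only one we know of. For prime $r$ it applies Dold's theorem to a join of cycles, adapted from a construction of Vu\v{c}i\'c and \v{Z}ivaljevi\'c, and estimates how the cuts disturb a cyclic dealing of the cookies. Composite $r$ needs a further argument.

The purpose of this paper is to give an elementary proof, with no Borsuk--Ulam type theorem and no reduction to primes. Call a distribution \emph{fair} if it divides every kind of frosting equally. As in the original proof, a fraction of a cookie carries that same fraction of each of its frostings, and sharing a cookie among $k$ children costs $k-1$ cuts. Thus a bound on the number of cuts also bounds the number of cookies that are cut.

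We start with two children. The next statement is \cite[Theorem 1.3]{Sob25}, where it is deduced from Gale's lemma and the ham sandwich theorem. Our proof needs neither.

\begin{theorem}\label{thm:two}
For positive integers $n,m$, any $n$ cookies with $m$ kinds of frosting have a fair distribution between two children that uses at most $m$ cuts and gives each of them at least $\lfloor (n-m)/2\rfloor$ full cookies.
\end{theorem}

Applying this to one pair of children at a time gives a bound for every $r$.

\begin{theorem}\label{thm:many}
For positive integers $r,n,m$, any $n$ cookies with $m$ kinds of frosting have a fair distribution among $r$ children that uses at most $(r-1)m$ cuts and gives each of them at least
\[
\left\lfloor \frac{n-2(r-1)m}{r}\right\rfloor\ \ge\ \left\lfloor \frac nr\right\rfloor-2m
\]
full cookies.
\end{theorem}

Theorem~\ref{thm:main} is contained in Theorem~\ref{thm:two} for $r=2$ and in Theorem~\ref{thm:many} for $r\ge3$. The loss compared with $n/r$ drops from about $mr/2$ to about $2m$ when $r$ is large.

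If we do allow Dold's theorem, the same setup also proves \cite[Conjecture 1.2]{Sob25}. This result is not used in the proofs of the theorems above.

\begin{theorem}\label{thm:sharp}
For positive integers $r,n,m$, any $n$ cookies with $m$ kinds of frosting have a fair distribution among $r$ children that uses at most $(r-1)m$ cuts and gives each of them at least $\lfloor (n-(r-1)m)/r\rfloor$ full cookies.
\end{theorem}

The simplification comes from separating the two demands. The fair distributions form a polytope. Its vertices use at most $(r-1)m$ cuts, and we can move from any point to a vertex without taking a full cookie away from anybody. We may therefore cut freely while we even out the full cookies, and remove the surplus cuts afterwards.

Two ingredients are borrowed. The count of cuts at a vertex is the usual bound for basic solutions of a linear program, and is the idea behind the results of Goldberg et al.\ \cite[Sections 2 and 5]{GHIMS20}. The use of symmetry on a skeleton of a polytope, in Theorems~\ref{thm:two} and~\ref{thm:sharp}, follows the proof by Blagojevi\'c, Frick, and Ziegler \cite[Section 2]{BFZ15} of Dobbins's theorem on barycenters \cite{Dob15}; see \cite{BCD15} for related arguments. For two children this method needs only connectedness.

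Section~\ref{sec:notation} introduces the polytope, and Section~\ref{sec:two} treats two children. Section~\ref{sec:idea} describes the redistribution step, from which Theorems~\ref{thm:many} and~\ref{thm:main} follow in Section~\ref{sec:main}. Section~\ref{sec:remarks} contains the proof of Theorem~\ref{thm:sharp} and a comment on unevenly frosted cookies.

\section{Notation and definitions}\label{sec:notation}

Let $v_i\in\rr^m$ list the amounts of frosting on cookie $i$, and let $x_{ij}$ be the fraction of cookie $i$ given to child $j$. The fair distributions are the nonnegative $n\times r$ matrices $x=(x_{ij})$ with
\begin{equation}\label{eq:fair}
\sum_{j=1}^r x_{ij}=1\quad(1\le i\le n),\qquad
\sum_{i=1}^n x_{ij}v_i=\frac1r\sum_{i=1}^n v_i\quad(1\le j\le r-1).
\end{equation}
The condition for child $r$ follows from these $n+(r-1)m$ scalar equations. The fair distributions form a polytope $P$, which is nonempty because we can take every entry to be $1/r$.

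Cookie $i$ is a \emph{full cookie} of child $j$ if $x_{ij}=1$. A distribution uses $c$ cuts if it has exactly $n+c$ positive entries. In that case at least $n-c$ cookies are full.

\begin{lemma}\label{lem:faces}
\leavevmode
\begin{enumerate}
\item[(a)] A point on a $d$-dimensional face of $P$ uses at most $(r-1)m+d$ cuts.
\item[(b)] For every $x\in P$ there is a vertex of $P$ in which all children keep the full cookies they have in $x$. This vertex uses at most $(r-1)m$ cuts.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose the point $x$ uses $c$ cuts. Consider the matrices $z$ that vanish wherever $x$ does and solve the homogeneous version of \eqref{eq:fair}. They form a vector space of dimension at least $(n+c)-(n+(r-1)m)$. For all small $z$ in this space, both $x+z$ and $x-z$ lie in $P$, and hence in every face containing $x$. Therefore $d\ge c-(r-1)m$.

(b) Write $x$ as a convex combination of vertices with positive coefficients. Since all entries are at most $1$, each of these vertices has a $1$ wherever $x$ does. The bound on the cuts is (a) with $d=0$.
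\end{proof}

We also use the textbook fact that the \emph{graph} of a polytope, the union of its vertices and edges, is connected \cite[Chapter 3]{Zie95}. Indeed, by following edges along which a generic linear function increases, we get from any vertex to the unique maximum of that function.

\section{A short proof of Theorem \ref{thm:two}}\label{sec:two}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $r=2$, let $q=\lfloor (n-m)/2\rfloor$, and let $\Gamma$ be the graph of $P$. For $j=1,2$, let $C_j$ be the set of points of $\Gamma$ at which child $j$ has at least $q$ full cookies. It is closed, being a finite union of subsets of $\Gamma$ defined by equations $x_{ij}=1$.

By Lemma~\ref{lem:faces}(a), every point of $\Gamma$ has at least $n-m-1\ge 2q-1$ full cookies, so $C_1\cup C_2=\Gamma$. Swapping the two children is a linear symmetry of $P$ that exchanges $C_1$ and $C_2$, so both sets are nonempty. As $\Gamma$ is connected, they have a common point. Apply Lemma~\ref{lem:faces}(b) to this point.
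\end{proof}

\section{Idea of the main proof and a redistribution argument}\label{sec:idea}

A vertex of $P$ already has many full cookies in total. If one child has very few of them, then another child must have many. These two can pool what they own and divide it again, without involving anyone else.

\begin{lemma}\label{lem:pool}
Suppose that, in a fair distribution, one child has $k$ full cookies and another has at least $k+m+2$. Then there is a fair distribution in which both have at least $k+1$ full cookies and the shares of all other children are unchanged.
\end{lemma}

\begin{proof}
Together the two children have at least $2(k+1)+m$ full cookies. They divide these according to Theorem~\ref{thm:two}, so each gets at least $k+1$ full cookies. They split every other piece that either of them owns in half. Each now has half of their combined frosting, which is the amount that each had before.
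\end{proof}

\section{Main proof}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Choose a fair distribution in which the smallest number $k$ of full cookies held by a child is as large as possible and, subject to this, as few children as possible hold exactly $k$. By Lemma~\ref{lem:faces}(b) we may choose one that uses at most $(r-1)m$ cuts.

No child has more than $k+m+1$ full cookies, since otherwise Lemma~\ref{lem:pool} would improve on our choice. Counting all the full cookies gives
\[
n-(r-1)m\ \le\ k+(r-1)(k+m+1).
\]
This rearranges to $n-2(r-1)m\le rk+r-1$, so $k\ge\lfloor (n-2(r-1)m)/r\rfloor$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $b=\lfloor m(r-1)/2\rfloor$. Since $\lceil m(r-1)/2\rceil=m(r-1)-b$, the required number of full cookies is
\[
\left\lfloor\frac{n-m(r-1)+b}{r}\right\rfloor-b=\left\lfloor\frac{n-(r-1)(m+b)}{r}\right\rfloor.
\]
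If $r\ge3$, then $b\ge m$ and Theorem~\ref{thm:many} provides this many. If $r=2$, then Theorem~\ref{thm:two} does, since $b\ge 0$. The case $r=1$ is trivial.
\end{proof}

\section{Remarks}\label{sec:remarks}

To obtain Theorem~\ref{thm:sharp}, we repeat the argument of Section~\ref{sec:two} on a higher skeleton of $P$. The following case of Dold's theorem \cite{Dol83} takes the place of connectedness: \emph{if a nontrivial finite group acts freely on a $k$-connected finite polyhedral complex $K$, and freely and orthogonally on the sphere $S^k$, then there is no continuous equivariant map $K\to S^k$.} The passage from primes to all $r$ is the standard one, as in \cite{Alo87} and \cite[Lemma 6.1]{Sob25}.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let
\[
q=\left\lfloor\frac{n-(r-1)m}{r}\right\rfloor=\left\lfloor\frac{n+m}{r}\right\rfloor-m.
\]
By Lemma~\ref{lem:faces}(b) it is enough to find a fair distribution, with any number of cuts, in which every child has at least $q$ full cookies. We may assume $q\ge1$ and $r\ge2$, and we use induction on $r$.

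Suppose first that $r$ is prime. Let $K$ be the union of the faces of $P$ of dimension at most $r-1$. As the $(r-1)$-skeleton of a contractible complex, $K$ is $(r-2)$-connected. Let $g_j(x)$ be the $q$-th largest entry in column $j$ of $x$, counted with multiplicity. The function $g_j$ is continuous, and it equals $1$ exactly when child $j$ has at least $q$ full cookies. By Lemma~\ref{lem:faces}(a), every $x\in K$ has at least
\[
n-(r-1)m-(r-1)\ \ge\ r(q-1)+1
\]
full cookies, so $g_j(x)=1$ for some $j$. It therefore suffices to find $x\in K$ with $g_1(x)=\dots=g_r(x)$.

Suppose there is no such point. Project $(g_1(x),\dots,g_r(x))$ orthogonally onto the hyperplane $\{y\in\rr^r:\sum_j y_j=0\}$ and normalize. This gives a continuous map $K\to S^{r-2}$ that commutes with cyclic shifts of the children. Since $r$ is prime, $\zz_r$ acts freely on this sphere, and by equivariance it then acts freely on $K$ as well. This contradicts Dold's theorem.

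Now suppose $r=st$ with $s,t>1$, and arrange the children in $s$ groups of $t$. Put $n'=t(q+m)-m\ge1$, so that $n+m\ge s(n'+m)$. By induction there is a fair distribution among the groups in which each group has at least $n'$ full cookies. Since $n'+m=t(q+m)$, each group can, again by induction, distribute $n'$ of its full cookies fairly so that each member gets at least $q$ of them in full. It splits every other cookie or piece that it owns into $t$ equal parts.
\end{proof}

Both bounds in Theorem~\ref{thm:sharp} are optimal when $r\ge 2$ and $n\ge(r-1)m$, by an example from \cite{Sob25}. Spread each kind of frosting evenly over its own set of $r-1$ cookies. Each of these $(r-1)m$ cookies holds more than one child's share of its frosting, so all of them must be cut.

Finally, Sober\'on remarks that his method also applies when the frostings are arbitrary absolutely continuous measures on the cookies and the cuts are made by hyperplanes. Our bounds on the numbers of cut cookies and full cookies still hold for such measures. Indeed, the range of a finite nonatomic $\rr^m$-valued measure is convex \cite{Lya40}, so a cookie can be divided into measurable pieces carrying the fractions $x_{i1},\dots,x_{ir}$ of all its frostings. We do not recover the bound on the number of \emph{hyperplane} cuts for unevenly frosted cookies. That addition is not part of Theorem~\ref{thm:main}, and for $n=1$ it is already the necklace-splitting theorem.

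\end{document}
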